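\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\epol}{\pi^{\mathrm e}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{\mathcal G}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\Pil}{\mathrm{Pil}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\DDR}{\widehat R^{\mathrm{DDR}}}
\newcommand{\se}{\widehat{\mathrm{se}}}

\title{The Defensive Doubly Robust Estimator\\
for Policy Evaluation in Adaptive Experiments\\
with Unknown, Non-Convergent Logging Policies\\ and Vanishing Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
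\maketitle

\begin{abstract}
When the logging policy of an adaptive experiment is unknown, the asymptotic normality of the adaptive doubly robust estimator of Kato, Yasui and McAlinn rests on three conditions: uniform overlap, convergence of the logging policy, and nuisance rates $t^{-p}$ and $t^{-q}$ with $p+q=1/2$. This paper relaxes all three at once. We introduce \emph{defensive-fitting}, which runs black-box online regression algorithms for the two nuisance parameters on modified labels. The cumulative bias of the resulting estimator is controlled by the \emph{minimum} of their regrets, on every time interval simultaneously. The logging policy only has to respect a known exploration floor $h_t$ with $N_T=\sum_{t\le T}h_t\to\infty$. If either algorithm has regret $o(\sqrt{N_T})$ against the true nuisance parameter, we obtain asymptotically exact normal confidence intervals of length $O_p(N_T^{-1/2})$. The other nuisance parameter is arbitrary, and we need not know which algorithm is the good one. Under uniform overlap and convergence, the condition becomes $\max\{p,q\}\ge1/4$ and the efficiency bound is attained. A lower bound shows that our error rate is optimal up to an absolute constant.
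\end{abstract}

\section{Introduction}
In an \emph{adaptive experiment}, the probability of choosing each action, called the logging policy, is revised as observations arrive. Bandit algorithms and response-adaptive clinical trials are the standard examples. Their data are often reused for \emph{off-policy value estimation} (OPVE), which covers average treatment effect (ATE) estimation. Most methods for this task weight each observation by the true logging policy \citep{vdl08,hadad,bibaut21}, so they are unavailable when that policy was not recorded.

For this case, \citet{kym} proposed the \emph{adaptive doubly robust} (ADR) estimator. It estimates the conditional mean outcome and the logging policy from past observations, a scheme they call adaptive-fitting. Their Theorem~1 gives asymptotic normality with the efficient variance. It assumes that the importance weights are uniformly bounded, that the logging policy converges to a deterministic limit, and that the two estimation errors are $o_p(t^{-p})$ and $o_p(t^{-q})$ with $p,q>0$ and $p+q=1/2$.

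Each condition excludes common experiments. An algorithm that learns to avoid bad actions drives their probabilities to zero. The logging policy may keep moving when actions are nearly tied. Finally, the last condition asks the analyst to predict the next move of an unknown algorithm at a polynomial rate.

We propose the \emph{defensive doubly robust} (DDR) estimator. It keeps the doubly robust (DR) score and changes how the nuisance parameters are fitted. Our contributions are the following.

\textbf{(I) Efficiency without the product rate.}
We obtain the limit distribution of the ADR estimator when just one of two online regression algorithms has regret $o(\sqrt T)$ against its true nuisance parameter. No rate is required for the other (Theorem~\ref{thm:eff}, Corollary~\ref{cor:one}). The same estimator remains efficient when arbitrary preliminary estimators satisfy the product rate (Corollary~\ref{cor:adr}).

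\textbf{(II) Inference without convergence or uniform overlap.}
We construct an asymptotically standard normal pivot for unknown logging policies that respect an exploration floor with divergent sum, such as $t^{-\alpha}$ with any $\alpha<1$ (Theorem~\ref{thm:pivot}). One good algorithm again suffices, and the other nuisance parameter need not be consistently estimable.

\textbf{(III) Defensive-fitting.}
These results follow from a finite-sample bias bound that holds on all time intervals simultaneously (Theorem~\ref{thm:finite}). The nuisance parameter that protects the estimator may therefore change at unknown times. The procedure makes one pass through the data and does not use the regrets or error rates.

\textbf{(IV) A matching lower bound.}
The error rate is optimal in its joint dependence on the amount of exploration, the regrets, the approximation errors, and the errors of the preliminary estimators (Theorem~\ref{thm:lower}).

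\textbf{Organization of this paper.}
Sections~\ref{sec:prb} and~\ref{sec:prelim} give the setting and earlier results. Section~\ref{sec:main} defines the DDR estimator and states its asymptotic properties. Section~\ref{sec:fit} explains defensive-fitting, and Section~\ref{sec:lower} gives the lower bound. Proofs are in the appendices.

\section{Problem setting}\label{sec:prb}
At period $t$, a decision maker observes a covariate $X_t\in\mathcal X$, chooses an action $A_t\in\mathcal A=\{1,\dots,K\}$, and receives $Y_t=Y_t(A_t)$. The history is $\Omega_t=(X_k,A_k,Y_k)_{k\le t}$. The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are i.i.d., and the $t$-th one is independent of $\Omega_{t-1}$. Given $\G_t=\sigma(\Omega_{t-1},X_t)$, the action is drawn from an unknown \emph{logging policy} $\pi_t(\cdot\mid X_t,\Omega_{t-1})$, independently of the potential outcomes. This is the data-generating process (DGP) of \citet{kym}.

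\subsection{OPVE}
For a known nonzero evaluation function $\epol:\mathcal A\times\mathcal X\to\mathbb R$, the target is
\[
R(\epol)=\E[m(X_t)],\qquad m(x)=\sum_{a}\epol(a\mid x)f^*(a,x),\qquad f^*(a,x)=\E[Y_t(a)\mid X_t=x].
\]

\begin{assumption}[Exploration floor]\label{asm:floor}
There are known constants $h_t>0$ such that $\pi_t(a\mid x,\Omega_{t-1})\ge h_t|\epol(a\mid x)|$ for all $t,a,x,\Omega_{t-1}$, and $N_T:=\sum_{t\le T}h_t\to\infty$.
\end{assumption}

\begin{assumption}\label{asm:bdd}
There is a known constant $C_Y$ such that $|Y_t(a)|\le C_Y$ for all $t$ and $a$.
\end{assumption}

We rescale so that $C_Y=1$ and $\sup_x\sum_a|\epol(a\mid x)|=1$, which gives $h_t\le1$. The number $N_T$ acts as the effective sample size. \citet{kym} impose the following stronger condition, which we use only to identify the efficient variance:
\begin{equation}\label{eq:stable}
h_t\equiv h,\quad\text{and}\quad \pi_t(a\mid x,\Omega_{t-1})\xrightarrow{p}\tilde\pi(a\mid x)\ \text{ for all $a,x$, with $\tilde\pi$ deterministic.}\tag{S}
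\end{equation}

\subsection{Notations}
We write $\theta=R(\epol)$, $[T]=\{1,\dots,T\}$, $I_{ta}=\mathbf 1[A_t=a]$, $\pi_{ta}=\pi_t(a\mid X_t,\Omega_{t-1})$, and $f^*_{ta}=f^*(a,X_t)$. The logging policy enters through the scaled importance weight
\[
w^*_{ta}=\rho_{ta}/\pi_{ta},\qquad \rho_{ta}=h_t\epol(a\mid X_t),\qquad 0/0:=0 .
\]
By Assumption~\ref{asm:floor}, $w^*_{ta}$ lies in the known closed interval $\mathcal I_{ta}\subset[-1,1]$ with endpoints $\rho_{ta}$ and $\mathrm{sign}(\rho_{ta})$. An array $(u_{ta})$ is \emph{predictable} if each $u_{ta}$ is $\G_t$-measurable. For an interval $J$ of periods,
\[
\langle u,v\rangle_J=\sum_{t\in J}\sum_a\pi_{ta}u_{ta}v_{ta},\qquad \|u\|_J^2=\langle u,u\rangle_J,\qquad N_J=\sum_{t\in J}h_t .
\]
The $L^2$ norm over the covariate is $\|\cdot\|_2$, and $\Pi_{\mathcal I}$ is the projection onto an interval $\mathcal I$. The letter $C$ denotes absolute constants.

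\section{Preliminaries of OPVE}\label{sec:prelim}
\subsection{Existing estimators}
For predictable arrays $f$ and $w$, consider the DR score
\begin{equation}\label{eq:score}
\phi_t(f,w)=\sum_a\big\{\rho_{ta}f_{ta}+I_{ta}w_{ta}(Y_t-f_{ta})\big\}.
\end{equation}
Its conditional bias is
\begin{equation}\label{eq:bias}
\beta_t:=\E[\phi_t(f,w)\mid\G_t]-h_tm(X_t)=-\sum_a\pi_{ta}(f^*_{ta}-f_{ta})(w^*_{ta}-w_{ta}).
\end{equation}
For constant $h_t$, the average $N_T^{-1}\sum_{t\le T}\phi_t(f,w)$ is the augmented inverse probability weighting (AIPW) estimator when $w=w^*$. It is the ADR estimator when $f_{ta}=\hat f_{t-1}(a,X_t)$ and $w_{ta}=\rho_{ta}/\hat g_{t-1}(a\mid X_t)$, where $\hat f_{t-1}$ and $\hat g_{t-1}$ are computed from $\Omega_{t-1}$. We read the rate condition of \citet{kym} in the cumulative form
\begin{equation}\label{eq:product}
\sum_{t\le T}\sum_a\|\hat g_{t-1}-\pi_t\|_2^2=o_p(T^{1-2p}),\quad
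\sum_{t\le T}\sum_a\|\hat f_{t-1}-f^*\|_2^2=o_p(T^{1-2q}),\quad p,q>0,\ p+q=\tfrac12 .
\end{equation}

\begin{remark}[The cumulative form]
Condition~\eqref{eq:product} holds if the errors are $o(t^{-p})$ and $o(t^{-q})$ almost surely or in mean square. Rates in probability for each $t$ do not suffice, because they cannot be summed \citep{cesaro}. For example, let $\epol=(1,0)$, $\pi_t=(\frac12,\frac12)$, $Y_t=0$, and $X_t$ be uniform on $[0,1]$. Use the true nuisance parameters unless $X_{t-1}\le t^{-1/4}$, and in that case use $\hat f_{t-1}=1$ and $\hat g_{t-1}(1\mid x)=\frac14$. The errors vanish with probability tending to one, but the ADR estimator is of order $T^{-1/4}$.
\end{remark}

\subsection{Asymptotic efficiency}
Under a fixed logging policy $\pi$, the semiparametric efficiency bound \citep{hahn} is
\[
\Psi(\epol,\pi)=\E\Big[\sum_a\frac{\epol(a\mid X_t)^2\,\Var(Y_t(a)\mid X_t)}{\pi(a\mid X_t)}\Big]+\Var(m(X_t)).
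\]
Under \eqref{eq:stable}, \eqref{eq:product} and boundedness conditions, the ADR estimator has the limit $\mathcal N(0,\Psi(\epol,\tilde\pi))$. We call the problem \emph{nondegenerate} if $\Psi(\epol,\pi)>0$ for the uniform policy $\pi$.

\subsection{Related work}
With a known logging policy, variance-stabilizing weights give normal limits under vanishing exploration or without convergence \citep{luedtke,hadad,zhan,bibaut21}. The recent general theory of \citet{leiner} also assumes a known policy. It allows importance weights of order $T^{1/3}$, or $T^{1/8}$ when its variance estimator is used. \citet{leema} use online learning to reduce the variance of the AIPW estimator, again with a known policy.

With an unknown logging policy, \citet{kato21} assumes convergence of the average policy, but keeps a product rate and adds a condition on the bias. \citet{deshpande} and \citet{ying} treat linear outcome models. \citet{shen} prove efficiency in linear models of growing dimension under a stability condition.

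For i.i.d.\ samples, the product rate of double machine learning \citep{dml} cannot be improved if only the errors of preliminary estimators are known \citep{bkw,jin}. It can be improved by balancing over a function class \citep{hw}, under sparsity \citep{bradic}, or by calibration under further conditions \citep{benkeser,vlc}. The results closest to ours are those of \citet{gycf}, \citet{gu} and \citet{hsl}, who determine the minimax rate in the i.i.d.\ partial linear model in terms of the approximation and stochastic errors of two function classes. Our rate has the shape that they found, and our lower bound adapts the finite-mixture argument of \citet{hsl}. Balancing weights computed from the whole sample are not predictable in an adaptive experiment, because later actions depend on earlier outcomes. We therefore need a different estimator.

Its main tool is defensive forecasting \citep{vts}, in the form in which each expert has its own loss function \citep{cv}. Online regression algorithms serve as auditors in the multicalibration method of \citet{garg}. Fitting importance weights directly follows \citet{riesz}, and admitting new experts at every period to obtain guarantees on intervals follows \citet{hs}. Our addition is a pair of tilted losses for each nuisance parameter, together with a joint forecast that converts their regrets into a bound on \eqref{eq:bias}.

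\section{The DDR estimator}\label{sec:main}
The DDR estimator is
\[
\DDR_T=\frac1{N_T}\sum_{t=1}^T\phi_t,\qquad \phi_t=\phi_t(f,w),
\]
where the predictable arrays $f$ and $w$ are constructed below from two kinds of input.

\emph{Pilots} are arbitrary predictable arrays $\hat f,\hat w$ with values in $[-1,1]$, such as the clipped nuisance estimators of the ADR estimator. They may be set to zero.

\emph{Learners} are two deterministic online least squares algorithms, one for the outcome and one for the weight. At period $t$, a learner sees $(\Omega_{t-1},X_t)$ and predicts $z\in[-7,7]^K$. It then receives labels $y\in[-7,7]^K$ and sample weights $c_a\ge0$ with $\sum_ac_a\le1$, and incurs the loss $\sum_ac_a(z_a-y_a)^2$. Neither pilots nor learners depend on $T$.

We form seven experts. Expert $j$ has a tilt $s_j$, gives advice $z^j_t$ on a forecast $\mu^j_t$, and holds capital $S^j_t$, with $S^j_0=0$.
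\begin{center}
\begin{tabular}{cccl}
\toprule
$j$ & forecast $\mu^j$ & tilt $s_j$ & advice $z^j$\\
\midrule
$1,2$ & $f$ & $+1,-1$ & predictions of two separate copies of the outcome learner\\
$3$ & $f$ & $0$ & $\hat f$\\
$4,5$ & $w$ & $+1,-1$ & predictions of two separate copies of the weight learner\\
$6$ & $w$ & $0$ & $\hat w$\\
$7$ & $w$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Period $t$ of \emph{defensive-fitting} has three steps.
\begin{enumerate}
\item[(i)] Collect the advice. Set $\bar S^j_t=S^j_{t-1}+\frac1{7t(t+1)}$, $\bar S^f_t=\sum_{j\le3}\bar S^j_t$, and $\bar S^w_t=\sum_{j\ge4}\bar S^j_t$.
\item[(ii)] For each $a$, let $(f_{ta},w_{ta})$ solve
\begin{equation}\label{eq:fix}
f_{ta}=\Pi_{[-1,1]}\big(f_{ta}+U^f_{ta}/\bar S^f_t\big),\qquad
w_{ta}=\Pi_{\mathcal I_{ta}}\big(w_{ta}+U^w_{ta}/\bar S^w_t\big),
\end{equation}
where
\begin{align*}
U^f_{ta}&=\sum_{j\le3}\bar S^j_t(z^j_{ta}-f_{ta})+\sum_{j\ge4}s_j\bar S^j_t(z^j_{ta}-w_{ta}),\\
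U^w_{ta}&=\sum_{j\ge4}\bar S^j_t(z^j_{ta}-w_{ta})+\sum_{j\le3}s_j\bar S^j_t(z^j_{ta}-f_{ta}).
\end{align*}
\item[(iii)] Read $(A_t,Y_t)$ and compute
\[
e^f_{ta}=I_{ta}(Y_t-f_{ta}),\qquad e^w_{ta}=\rho_{ta}-I_{ta}w_{ta},\qquad c_{ta}=\tfrac12(I_{ta}+|\rho_{ta}|).
\]
Let $e^j=e^f+s_je^w$ for $j\le3$ and $e^j=e^w+s_je^f$ for $j\ge4$. Define
\[
y^j_{ta}=\mu^j_{ta}+e^j_{ta}/c_{ta},\qquad
L^j_t(z)=\sum_ac_{ta}(z_a-y^j_{ta})^2,\qquad
G^j_t(z)=L^j_t(\mu^j_t)-L^j_t(z).
\]
Pass $(y^j_t,c_t)$ to copy $j\in\{1,2,4,5\}$. For every $j$, set $S^j_t=\bar S^j_t\exp\{G^j_t(z^j_t)/400\}$.
\end{enumerate}
The labels lie in $[-7,7]$ because $|e^j_{ta}|\le6c_{ta}$. The system \eqref{eq:fix} has a unique solution (Appendix~\ref{app:finite}), which can be found by checking nine linear cases.

To state our conditions, fix predictable \emph{comparators} $\bar f,\bar w$ with values in $[-1,1]$. They appear only in the analysis, and the leading choice is $(\bar f,\bar w)=(f^*,w^*)$. For $J=\{t_0,\dots,t_1\}$, the regret, approximation error and pilot error for the outcome are
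\[
\Reg_f(J)=\max_{j\in\{1,2\}}\max_{t\in J}\Big[\sum_{k=t_0}^t\{L^j_k(z^j_k)-L^j_k(\bar f_k)\}\Big]_+,\quad
\App_f(J)=\|\bar f-f^*\|_J^2,\quad \Pil_f(J)=\|\hat f-f^*\|_J^2 .
\]
Define $\Reg_w,\App_w,\Pil_w$ in the same way from $j\in\{4,5\}$, $\bar w$, $\hat w$ and $w^*$. For $\delta\in(0,1)$, let $\ell_J=\log\{14t_0(t_0+1)/\delta\}$. Omitting the argument $J$ on the right, set
\begin{align}
\Err_f(J)&=\ell_J+\min\{\Pil_f,\ \Reg_f+\App_f\},\qquad
\Err_w(J)=\ell_J+\min\{\Pil_w,\ \Reg_w+\App_w,\ N_J\},\nonumber\\
\Delta(J)&=\min\Big\{\ell_J+\Reg_f+\sqrt{\App_f\Err_w},\ \ \ell_J+\Reg_w+\sqrt{\App_w\Err_f},\ \ \sqrt{\Err_f\Err_w}\Big\}.\label{eq:Delta}
\end{align}
Finally, let $\Delta_T$ be the minimum of $\sum_i\Delta(J_i)$ over all partitions of $[T]$ into intervals $J_i$. In particular, $\Delta_T\le\Delta([T])$. Changing $\delta$ changes these quantities by at most a constant factor, so its value is immaterial in the next two assumptions.

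\begin{assumption}[Rate]\label{asm:rate}
For some comparators, $\Delta_T=o_p(\sqrt{N_T})$.
\end{assumption}

\begin{assumption}[Consistency]\label{asm:cons}
For every $\epsilon>0$, there are comparators, possibly different from those above, with $\limsup_T\Prob\{\Err_f([T])+\Err_w([T])>\epsilon N_T\}\le\epsilon$.
\end{assumption}

\begin{theorem}[Asymptotic distribution of the DDR estimator]\label{thm:eff}
Under Assumptions~\ref{asm:floor}--\ref{asm:cons},
\[
\DDR_T=\frac1{N_T}\sum_{t=1}^T\phi_t(f^*,w^*)+o_p(N_T^{-1/2}).
\]
If \eqref{eq:stable} also holds, then $\sqrt T\big(\DDR_T-R(\epol)\big)\xrightarrow{d}\mathcal N\big(0,\Psi(\epol,\tilde\pi)\big)$.
\end{theorem}

Without convergence, even the average of the true scores can have a non-normal limit. We therefore weight the scores so that they spend a variance budget fixed early in the experiment. The idea of a budget is due to \citet{hadad}. The feedback rule below needs neither the logging policy nor estimates of conditional variances.

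Fix $\varepsilon\in[0,1]$ and let $\phi'_t=\phi_t+\varepsilon\sqrt{h_t}\,\eta_t$, where the $\eta_t$ are i.i.d.\ uniform signs independent of the data. This optional noise only keeps the variance from degenerating. Let $Q_t=(\phi'_t-h_t\Pi_{[-1,1]}\DDR_{t-1})^2$, with $\DDR_0=0$. Let $n$ be the first period with $N_n\ge N_T^{0.9}$, and put
\[
\hat\sigma^2=\frac1{N_n}\sum_{t\le n}Q_t,\qquad V=N_T\hat\sigma^2,\qquad \lambda_t=\frac{N_T-N_t+N_n}{N_T}.
\]
Starting from $\omega_n=r_n=1$, set
\[
\omega_t=\max\{\omega_{t-1},\,r_{t-1}/\lambda_{t-1}\},\qquad r_t=r_{t-1}-\omega_t^2Q_t/V .
\]
Stop at the first period $\tau$ with $r_\tau\le0$, or at $\tau=T$ if there is none. Define
\[
\widetilde R_T=\frac{\sum_{n<t\le\tau}\omega_t\phi'_t}{\sum_{n<t\le\tau}\omega_th_t},\qquad
\se_T=\frac{\sqrt V}{\sum_{n<t\le\tau}\omega_th_t},
\]
with arbitrary values if $V=0$.

\begin{theorem}[Normality without convergence or uniform overlap]\label{thm:pivot}
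Let Assumptions~\ref{asm:floor}--\ref{asm:rate} hold. Suppose either that $\varepsilon>0$, or that $\inf_th_t>0$ and the problem is nondegenerate. Then
\[
\frac{\widetilde R_T-R(\epol)}{\se_T}\xrightarrow{d}\mathcal N(0,1),\qquad \se_T=O_p(N_T^{-1/2}).
\]
If moreover $\varepsilon=0$ and Assumption~\ref{asm:cons} and \eqref{eq:stable} hold, then $T\,\se_T^2\xrightarrow{p}\Psi(\epol,\tilde\pi)$.
\end{theorem}

The following corollaries verify the assumptions in two cases. Members of the class $\mathcal W$ may depend on the period and on the whole history.

\begin{corollary}[Either learner suffices]\label{cor:one}
Let Assumptions~\ref{asm:floor}--\ref{asm:bdd} hold with $h_t\asymp t^{-\alpha}$, $0\le\alpha<1$. Suppose that the outcome learner has worst-case regret $o(T^{1-2q})$ against each member of a class $\mathcal F$, and that the weight learner has worst-case regret $o(T^{1-2p})$ against each member of a class $\mathcal W$. If
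\[
f^*\in\mathcal F\ \text{ and }\ q\ge\frac{1+\alpha}4,\qquad\text{or}\qquad w^*\in\mathcal W\ \text{ and }\ p\ge\frac{1+\alpha}4,
\]
then Assumption~\ref{asm:rate} holds. Suppose also that \eqref{eq:stable} holds and $\mathcal X$ is standard Borel. Then Assumption~\ref{asm:cons} holds as well, after a modification of the learners that does not depend on the DGP and adds a constant to their regrets.
\end{corollary}

\begin{corollary}[The product rate still suffices]\label{cor:adr}
Let Assumptions~\ref{asm:floor}--\ref{asm:bdd} and \eqref{eq:product} hold with constant $h_t$. Suppose that $\epol/\hat g_{t-1}$ is uniformly bounded and that $\pi_t$ is uniformly bounded away from zero on the support of $\epol$. Use the clipped nuisance estimators of the ADR estimator as pilots. Then Assumptions~\ref{asm:rate} and~\ref{asm:cons} hold for any learners.
\end{corollary}

The lower bound on $\pi_t$ in Corollary~\ref{cor:adr} follows from uniform overlap whenever the nonzero values of $|\epol|$ are bounded away from zero. This covers the ATE and all deterministic evaluation policies.

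\begin{remark}[Double robustness that changes over time]
Let $h_t$ be constant. Suppose that, on every interval $J\subset[T]$, the outcome learner has regret $O(|J|^{0.6}+\log T)$ against $f^*$ and the weight learner has regret $O(\log T)$ against a parametric family. Suppose that $w^*$ follows one member of this family except during $O(\log T)$ unknown episodes of length at most $T^{0.8}$, in which it is arbitrary. On $J=[T]$, these facts do not make any term of \eqref{eq:Delta} of order $\sqrt T$. Cutting at the endpoints of the episodes gives $\Delta_T=O(T^{0.48}\log T)$, so Assumption~\ref{asm:rate} holds.
\end{remark}

\paragraph{Available learners.}
Exponential weights over a countable class has regret at most $400\log(1/\nu)$ against a member with prior mass $\nu$ (Proposition~\ref{prp:ew}). Applied to nets, it gives $O(d\log T)$ for a bounded Lipschitz family with $d$ parameters. Such a family may describe a bandit algorithm with unknown tuning parameters.

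Any ordinary online regression algorithm can also be converted into a learner with the same regret bound. Give it example $a$ with probability $c_a$ and no example with the remaining probability, and predict its mean output over this randomization. Jensen's inequality transfers the bound on every fixed sequence, and hence on the realized one. For a H\"older ball of smoothness $s>d/2$ on $[0,1]^d$, this gives regret $T^{d/(2s+d)}$ up to logarithmic factors \citep{rs}.

\paragraph{Theoretical comparison between ADR and DDR estimators.}
A regret of order $T^{1-2q}$ is the online counterpart of an estimation error $t^{-q}$. For $\alpha=0$, Corollary~\ref{cor:one} thus replaces $p+q=1/2$ by the strictly weaker inequality $\max\{p,q\}\ge1/4$, and it allows one of the two models to be wrong. The gain uses the fact that a regret bound also applies to labels other than the actual outcomes. Theorem~\ref{thm:lower} shows that error rates of pilots alone cannot give this gain.

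\section{Defensive-fitting: bias control for dependent samples}\label{sec:fit}
Adaptive-fitting makes the nuisance estimators predictable and bounds the sum of the biases \eqref{eq:bias} by the Cauchy--Schwarz inequality. Defensive-fitting also prevents the two errors $u=f^*-f$ and $v=w^*-w$ from being aligned.

The residuals $e^f_{ta}$ and $e^w_{ta}$ are observable, and their conditional means are $\pi_{ta}u_{ta}$ and $\pi_{ta}v_{ta}$. An expert with tilt $s$ who advised $f^*$ would therefore have cumulative conditional gain at least $\|u\|_J^2+2s\langle u,v\rangle_J$. A learner with small regret gains almost as much. Hence a large bias of either sign would increase the capital of expert $1$ or $2$ exponentially. The same holds for experts $4$ and $5$, with $u$ and $v$ exchanged. Equation~\eqref{eq:fix} chooses the forecast so that the total capital has no upward drift, whatever $f^*$ and $w^*$ are. This gives the following bound.

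\begin{theorem}[Finite-sample bound]\label{thm:finite}
Let Assumptions~\ref{asm:floor}--\ref{asm:bdd} hold, and fix any pilots, learners, comparators and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all finite intervals $J$,
\begin{equation}\label{eq:main}
\|f-f^*\|_J^2\le C\,\Err_f(J),\qquad \|w-w^*\|_J^2\le C\,\Err_w(J),\qquad \Big|\sum_{t\in J}\beta_t\Big|\le C\Delta(J).
\end{equation}
For each $T$, with probability at least $1-3\delta$,
\begin{equation}\label{eq:risk}
\big|\DDR_T-R(\epol)\big|\le C\bigg(\sqrt{\frac{\log(2/\delta)}{N_T}}+\frac{\Delta_T}{N_T}\bigg).
\end{equation}
\end{theorem}

The constant does not depend on $K$ or on the floor. With the true nuisance parameters as comparators, the cumulative bias over $[T]$ is at most $C\{\min(\Reg_f,\Reg_w)+\log(2/\delta)\}$.

\section{Lower bound concerning the rate condition}\label{sec:lower}
Fix $T$ with $N_T\ge1$. For $i\in\{f,w\}$, take budgets $\mathsf r_i,\mathsf a_i,\mathsf l_i\in[1,N_T]$ for $\Reg_i([T])$, $\App_i([T])$ and $\Pil_i([T])$. Put $\mathsf e_i=\min\{\mathsf l_i,\mathsf r_i+\mathsf a_i\}$ and
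\[
\bar\Delta=\min\big\{\mathsf r_f+\sqrt{\mathsf a_f\mathsf e_w},\ \ \mathsf r_w+\sqrt{\mathsf a_w\mathsf e_f},\ \ \sqrt{\mathsf e_f\mathsf e_w}\big\}.
\]
Given pilots and learners, a DGP \emph{meets the budgets} if, for some comparators, all six bounds hold with probability at least $0.99$. For such a DGP, \eqref{eq:risk} gives an error of at most $C(N_T^{-1/2}+\bar\Delta/N_T)$ with probability at least $0.98$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K=2$, $\epol=(1,0)$, and $h_t\le1/4$ for all $t$. There is an absolute constant $c>0$ with the following property. For any budgets, there are pilots, learners and a finite family $\mathcal P$ of DGPs that satisfy Assumptions~\ref{asm:floor}--\ref{asm:bdd} and meet the budgets, such that every estimator $\widehat R$ satisfies
\[
\max_{P\in\mathcal P}P\Big\{|\widehat R-R(\epol)|\ge c\big(N_T^{-1/2}+\bar\Delta/N_T\big)\Big\}\ge\frac14 .
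\]
\end{theorem}

Thus, the rate $N_T^{-1/2}$ is attainable uniformly if and only if $\bar\Delta=O(\sqrt{N_T})$. The logging policies in $\mathcal P$ do not depend on the history. For given budgets, arbitrary adaptivity therefore costs at most a constant factor. Taking $\mathsf r_f=\mathsf r_w=N_T$ gives $\bar\Delta=\sqrt{\mathsf l_f\mathsf l_w}$, the product rate.

\section{Conclusion}
We derived the DDR estimator and a normal pivot for adaptive experiments whose logging policy is unknown, need not converge, and may explore at a vanishing rate. One online learner with small regret replaces the product rate, and the error bound is optimal up to a constant.

Some limitations remain. The analyst must know an exploration floor and a bound on the outcomes. Under vanishing exploration, Theorem~\ref{thm:pivot} uses a small amount of external randomization, and we claim optimality only for the rate. The numerical constants were chosen for short proofs, and we have not studied the method empirically.

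\appendix

\section{Mathematical preliminaries}

\begin{proposition}[Martingale inequalities]\label{prp:mart}
Let $(\xi_t)$ be martingale differences with conditional variances $\sigma_t^2$, and let $x,y>0$.
\begin{enumerate}
\item[(i)] (Ville.) A nonnegative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.
\item[(ii)] \citep{freedman} If $|\xi_t|\le b$, then $\Prob\{|\sum_{t\le T}\xi_t|\ge\sqrt{2xy}+bx,\ \sum_{t\le T}\sigma_t^2\le y\}\le2e^{-x}$.
\item[(iii)] If $Z_t\ge0$ are adapted with conditional means $\bar Z_t$, then $\Prob\{\sum_{t\le T}Z_t\ge x\}\le y/x+\Prob\{\sum_{t\le T}\bar Z_t>y\}$. Likewise, $\Prob\{\max_{t\le T}(\sum_{k\le t}\xi_k)^2\ge x\}\le y/x+\Prob\{\sum_{t\le T}\sigma_t^2>y\}$.
\end{enumerate}
\end{proposition}
Part (iii) follows from Markov's and Doob's inequalities by stopping just before the sum of conditional means or variances exceeds $y$.

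\begin{proposition}[Martingale central limit theorem, \citealp{hh}, Section~3.2]\label{prp:clt}
Suppose that the entries in row $T$ of a martingale difference array are bounded by constants $b_T\to0$, and that the sum of their conditional variances converges in probability to a constant $\sigma^2$. Then the row sums converge in distribution to $\mathcal N(0,\sigma^2)$.
\end{proposition}

\begin{proposition}[Exponential weights, \citealp{cbl}, Chapters~2--3]\label{prp:ew}
Consider the exponentially weighted average of countably many experts, with rate $\kappa$ and prior $(\nu_k)$. If the losses are $\kappa$-exp-concave, its regret against expert $k$ is at most $\kappa^{-1}\log(1/\nu_k)$. If the losses are convex and the experts' losses at period $t$ lie in an interval of length $b_t$, the regret is at most $\kappa^{-1}\log(1/\nu_k)+\frac\kappa8\sum_tb_t^2$.
\end{proposition}
The learners' losses $L$ are $\frac1{400}$-exp-concave on $[-7,7]^K$, since $(\zeta^\top\nabla L)^2\le4\cdot14^2\sum_ac_a\zeta_a^2=392\,\zeta^\top\nabla^2L\,\zeta$ for all $\zeta\in\mathbb R^K$.

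\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
Write $u=f^*-f$ and $v=w^*-w$. Then $|u_{ta}|\le2$, $|v_{ta}|\le1$, and
\begin{equation}\label{eq:means}
\E[e^f_{ta}\mid\G_t]=\pi_{ta}u_{ta},\qquad \E[e^w_{ta}\mid\G_t]=\pi_{ta}v_{ta},\qquad \E[c_{ta}\mid\G_t]\le\pi_{ta}.
\end{equation}
The last inequality uses Assumption~\ref{asm:floor}. Also $\sum_ac_{ta}\le1$ and $|e^j_{ta}|\le3I_{ta}+|\rho_{ta}|\le6c_{ta}$. For $z\in[-7,7]^K$, put $d=z-\mu^j_t$, so that $|d_a|\le8$. Expanding the squares and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:gain}
G^j_t(z)=\sum_a(2d_ae^j_{ta}-c_{ta}d_a^2),\qquad
|G^j_t(z)|\le20\sum_ac_{ta}|d_a|\le160,\qquad
G^j_t(z)^2\le400\sum_ac_{ta}d_a^2 .
\end{equation}

\paragraph{Step 1: The forecast is well defined.}
The right side of the first equation in \eqref{eq:fix} does not depend on $f_{ta}$. It is Lipschitz in $w_{ta}$ with constant $|\bar S^4_t-\bar S^5_t|/\bar S^f_t<\bar S^w_t/\bar S^f_t$. Similarly, the right side of the second equation depends only on $f_{ta}$, with Lipschitz constant less than $\bar S^f_t/\bar S^w_t$. Their composition is a contraction of $[-1,1]$, so the solution exists and is unique. It is $\G_t$-measurable as a limit of iterates. Since $f^*_{ta}\in[-1,1]$ and $w^*_{ta}\in\mathcal I_{ta}$, the optimality condition for a projection gives
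\begin{equation}\label{eq:vi}
u_{ta}U^f_{ta}\le0,\qquad v_{ta}U^w_{ta}\le0 .
\end{equation}

\paragraph{Step 2: No expert gains much.}
By \eqref{eq:gain} and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\exp\{G^j_t(z^j_t)/400\}\le1+\frac1{200}\sum_a(z^j_{ta}-\mu^j_{ta})e^j_{ta}.
\]
Multiply by $\bar S^j_t$, sum over $j$, and use \eqref{eq:means} and \eqref{eq:vi}:
\[
\E\Big[\sum_jS^j_t\,\Big|\,\G_t\Big]\le\sum_j\bar S^j_t+\frac1{200}\sum_a\pi_{ta}\big(u_{ta}U^f_{ta}+v_{ta}U^w_{ta}\big)\le\sum_jS^j_{t-1}+\frac1{t(t+1)} .
\]
Hence $\sum_jS^j_t+1/(t+1)$ is a nonnegative supermartingale that starts at $1$. It stays below $2/\delta$ with probability at least $1-\delta/2$. For $J=\{t_0,\dots,t_1\}$, the recursion for the capital implies
\[
S^j_{t_1}\ge\frac{1}{7t_0(t_0+1)}\exp\Big\{\sum_{t\in J}G^j_t(z^j_t)/400\Big\}.
\]
On that event, therefore,
\begin{equation}\label{eq:upper}
\sum_{t\in J}G^j_t(z^j_t)\le400\,\ell_J\qquad\text{for all $j$ and $J$.}
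\end{equation}

\paragraph{Step 3: The gain of a comparator.}
Let $\bar z^j=\bar f$ for $j=1,2$, let $\bar z^j=\bar w$ for $j=4,5$, and let $\bar z^j=z^j$ otherwise. Put $d^j=\bar z^j-\mu^j$. Put $g^j=u+s_jv$ for $j\le3$ and $g^j=v+s_ju$ for $j\ge4$. By \eqref{eq:means} and \eqref{eq:gain}, the variable $G=G^j_t(\bar z^j_t)$ satisfies
\[
\E[G\mid\G_t]\ge2\langle d^j,g^j\rangle_{\{t\}}-\|d^j\|_{\{t\}}^2,\qquad \E[G^2\mid\G_t]\le400\|d^j\|_{\{t\}}^2 .
\]
Using $e^x\le1+x+x^2$ again, we get
\[
\E[e^{-G/800}\mid\G_t]\le\exp\Big\{-\frac1{800}\Big(2\langle d^j,g^j\rangle_{\{t\}}-\frac32\|d^j\|_{\{t\}}^2\Big)\Big\}.
\]
For each $j$ and each starting period $t_0$, this defines an exponential supermartingale. Apply Ville's inequality to it with failure probability $\delta/\{14t_0(t_0+1)\}$. These probabilities sum to $\delta/2$. Together with \eqref{eq:upper}, we find that with probability at least $1-\delta$, for all $j$ and $J$,
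\begin{align}
2\langle d^j,g^j\rangle_J-\tfrac32\|d^j\|_J^2&\le\sum_{t\in J}G^j_t(\bar z^j_t)+800\,\ell_J\nonumber\\
&\le\sum_{t\in J}\{L^j_t(z^j_t)-L^j_t(\bar z^j_t)\}+1200\,\ell_J .\label{eq:key}
\end{align}

\paragraph{Step 4: Proof of \eqref{eq:main}.}
Work on this event and omit $J$. For $j\le3$, write $d^j=u+b$ with $b=\bar z^j-f^*$. We have
\[
2\langle u+b,u\rangle-\tfrac32\|u+b\|^2=\tfrac12\|u\|^2-\langle b,u\rangle-\tfrac32\|b\|^2\ge\tfrac14\|u\|^2-\tfrac52\|b\|^2 .
\]
Applying \eqref{eq:key} with $j=3$, and then with $j=1$ and $j=2$, gives
\begin{equation}\label{eq:two}
\tfrac14\|u\|^2\le\tfrac52\Pil_f+1200\,\ell,\qquad
\tfrac14\|u\|^2+2|\langle\bar f-f,v\rangle|\le\Reg_f+\tfrac52\App_f+1200\,\ell .
\end{equation}
Thus $\|u\|^2\le C\Err_f$. Experts $4$, $5$ and $6$ give \eqref{eq:two} with the roles of $(f,u)$ and $(w,v)$ exchanged. Expert $7$ gives $\frac14\|v\|^2\le\frac52\|w^*\|^2+1200\ell$, and $\|w^*\|^2\le\sum_{t\in J}\sum_a|\rho_{ta}|\le N_J$. Thus $\|v\|^2\le C\Err_w$.

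By \eqref{eq:bias}, $\sum_{t\in J}\beta_t=-\langle u,v\rangle$. The Cauchy--Schwarz inequality bounds its absolute value by $C\sqrt{\Err_f\Err_w}$. Since $u=(\bar f-f)-(\bar f-f^*)$, \eqref{eq:two} also yields
\[
|\langle u,v\rangle|\le C\big(\ell+\Reg_f+\App_f+\sqrt{\App_f\Err_w}\big).
\]
If $\App_f\le\Err_w$, the term $\App_f$ is at most the square root and can be dropped. If $\App_f>\Err_w$, we use instead
\[
\sqrt{\Err_f\Err_w}\le\sqrt{(\ell+\Reg_f)\Err_w}+\sqrt{\App_f\Err_w}\le\ell+\Reg_f+2\sqrt{\App_f\Err_w}.
\]
In both cases, $|\langle u,v\rangle|$ is at most $C$ times the first term of \eqref{eq:Delta}. The second term follows by symmetry. This proves \eqref{eq:main}.

\paragraph{Step 5: Consequences, and proof of \eqref{eq:risk}.}
The quantity $\Delta(J)$ is nondecreasing in the right endpoint of $J$. Each term of \eqref{eq:Delta} is at least $\min\{\Err_f,\Err_w\}\ge\ell_J$. Moreover, $\beta_t^2\le\|u\|_{\{t\}}^2\|v\|_{\{t\}}^2\le4\min\{\|u\|_{\{t\}}^2,\|v\|_{\{t\}}^2\}$. Summing \eqref{eq:main} over the best partition gives, on the same event,
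\begin{equation}\label{eq:cons1}
\max_{t\le T}\Big|\sum_{k\le t}\beta_k\Big|\le C\Delta_T,\qquad \sum_{t\le T}\beta_t^2\le C\Delta_T .
\end{equation}
On that event we also have, for all $t$,
\begin{equation}\label{eq:cons2}
\sum_{k\le t}\Var(\phi_k\mid\G_k)\le4\|w\|_{[t]}^2\le8\|w^*\|_{[t]}^2+8\|v\|_{[t]}^2\le C\{N_t+\log(2/\delta)\}.
\end{equation}
Now decompose
\begin{equation}\label{eq:decomp}
N_T(\DDR_T-\theta)=\sum_{t\le T}\{\phi_t-\E[\phi_t\mid\G_t]\}+\sum_{t\le T}h_t\{m(X_t)-\theta\}+\sum_{t\le T}\beta_t .
\end{equation}
The first sum has increments bounded by $4$ and variance bounded by \eqref{eq:cons2}. The second has increments bounded by $2$ and variance at most $N_T$. Apply Freedman's inequality to both, and \eqref{eq:cons1} to the third sum. Since $\Delta_T\ge\log(2/\delta)$, this gives \eqref{eq:risk}. \qed

\section{Proofs of Theorem~\ref{thm:eff} and the corollaries}\label{app:eff}

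\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $\phi^*_t=\phi_t(f^*,w^*)$. Given $\G_t$, the difference $\phi_t-\phi^*_t$ has mean $\beta_t$. Up to a $\G_t$-measurable term, it equals $\sum_aI_{ta}\{w_{ta}u_{ta}-v_{ta}(Y_t-f^*_{ta})\}$. Its conditional variance is therefore at most $\|u\|_{\{t\}}^2+\|v\|_{\{t\}}^2$.

The algorithm does not use the comparators, so Theorem~\ref{thm:finite} can be applied separately to each choice of them. Assumption~\ref{asm:cons} then gives $\|u\|_{[T]}^2+\|v\|_{[T]}^2=o_p(N_T)$. By Proposition~\ref{prp:mart}(iii),
\begin{equation}\label{eq:oracle}
\sum_{t\le T}(\phi_t-\phi^*_t-\beta_t)=o_p(\sqrt{N_T}),\qquad \sum_{t\le T}(\phi_t-\phi^*_t-\beta_t)^2=o_p(N_T).
\end{equation}
Assumption~\ref{asm:rate} and \eqref{eq:cons1} give $\sum_{t\le T}\beta_t=o_p(\sqrt{N_T})$. This proves the expansion.

Under \eqref{eq:stable}, the variables $\phi^*_t/h-\theta$ are bounded martingale differences. Their conditional variances given $\Omega_{t-1}$ are $\Psi_t=\Psi(\epol,\pi_t(\cdot\mid\cdot,\Omega_{t-1}))$. Since $|\epol|/\pi_t\le1/h$, Fubini's theorem and bounded convergence give $\E|\Psi_t-\Psi(\epol,\tilde\pi)|\to0$. Hence $T^{-1}\sum_{t\le T}\Psi_t\to\Psi(\epol,\tilde\pi)$ in $L^1$, and Proposition~\ref{prp:clt} applies.
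\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Take $(\bar f,\bar w)=(f^*,w^*)$ and $J=[T]$. Then
\[
\Delta_T\le\log(28/\delta)+\min\{\Reg_f,\Reg_w\}=o(T^{(1-\alpha)/2}),
\]
while $N_T\asymp T^{1-\alpha}$. This is Assumption~\ref{asm:rate}.

For the second claim, fix a countable algebra that generates the $\sigma$-field of $\mathcal A\times\mathcal X$. Let $\varphi_1,\varphi_2,\dots$ list its simple functions with rational values in $[-1,1]$. For every finite measure, they are $L^2$-dense among measurable $[-1,1]$-valued functions. Replace each learner by exponential weights with rate $1/400$, giving prior mass $1/2$ to the original learner and $2^{-k-1}$ to $\varphi_k$. By Proposition~\ref{prp:ew}, the regret bounds increase by at most $400\log2$, and the regret against each fixed $\varphi_k$ is bounded.

Let $\tilde w=h\epol/\tilde\pi$. For the comparators $\varphi_k$ and $\varphi_l$, bounded convergence gives
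\[
\E\App_f([T])\le T\sum_a\|\varphi_k-f^*\|_2^2,\qquad \E\App_w([T])\le2T\sum_a\|\varphi_l-\tilde w\|_2^2+o(T).
\]
Both sums can be made arbitrarily small, so Markov's inequality gives Assumption~\ref{asm:cons}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adr}]
Clipping does not increase the errors. Where $\epol=0$, we have $\hat w=w^*=0$. Elsewhere,
\[
\pi_{ta}(\hat w_{ta}-w^*_{ta})^2\le h^2(\epol/\hat g_{t-1})^2(\hat g_{t-1}-\pi_{ta})^2/\pi_{ta},
\]
which is at most a constant times $(\hat g_{t-1}-\pi_{ta})^2$. By \eqref{eq:product} and Proposition~\ref{prp:mart}(iii), $\Err_w([T])=o_p(T^{1-2p})$ and $\Err_f([T])=o_p(T^{1-2q})$. Both are $o_p(T)$, and $\Delta_T\le\sqrt{\Err_f\Err_w}=o_p(\sqrt T)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pivot}}
Write $N=N_T$, and take $T$ large enough that $1\le N_n<N$. Let
\[
\xi_t=\phi'_t-h_t\theta-\beta_t=\{\phi_t-\E[\phi_t\mid\G_t]\}+h_t\{m(X_t)-\theta\}+\varepsilon\sqrt{h_t}\,\eta_t .
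\]
These are martingale differences for $\mathcal H_t=\sigma(\Omega_t,\eta_1,\dots,\eta_t)$, and $|\xi_t|\le7$. The three terms are conditionally uncorrelated given $\mathcal H_{t-1}$. Put $\sigma_t^2=\E[\xi_t^2\mid\mathcal H_{t-1}]$.

\paragraph{Step 1: Variance bounds.}
There is a constant $c_1>0$ such that, for all $t$,
\begin{equation}\label{eq:var}
\sigma_t^2\ge c_1h_t,\qquad \sum_{k\le t}\E\sigma_k^2\le C(N_t+1).
\end{equation}
The second inequality follows by integrating the tail bound \eqref{eq:cons2}. If $\varepsilon>0$, the first holds with $c_1=\varepsilon^2$. Otherwise, let $h=\inf_th_t>0$. Both $|w_{ta}|$ and $\pi_{ta}$ are at least $|\rho_{ta}|$, so
\[
\sigma_t^2\ge h^3\,\E\Big[\sum_a|\epol(a\mid X_t)|^3\Var(Y_t(a)\mid X_t)\Big]+h^2\Var(m(X_t)).
\]
By nondegeneracy, the right side is a positive constant.

\paragraph{Step 2: The observed squares track the variance.}
Let $D=\max_{t\le T}N_t|\DDR_t-\theta|$. By \eqref{eq:cons1}, \eqref{eq:decomp}, \eqref{eq:var} and Doob's inequality, $D=O_p(\sqrt N)$. Write $Q_t=(\xi_t+\beta_t+\gamma_t)^2$, where $\gamma_t=h_t(\theta-\Pi_{[-1,1]}\DDR_{t-1})$. If $N_{t-1}<\sqrt N$, we use $\gamma_t^2\le4h_t$. Otherwise,
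\[
\gamma_t^2\le D^2h_t/N_{t-1}^2\le2D^2(1/N_{t-1}-1/N_t).
\]
Hence $\sum_{t\le T}\gamma_t^2\le4(\sqrt N+1)+2D^2/\sqrt N=O_p(\sqrt N)$. Also, $\sum_{t\le T}\beta_t^2=o_p(\sqrt N)$ by \eqref{eq:cons1}, and $\sum_{t\le T}\xi_t^2=O_p(N)$ by \eqref{eq:var}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Q}
\sum_{t\le T}|Q_t-\xi_t^2|=O_p(N^{3/4}).
\end{equation}
Since $\E\xi_t^4\le49\,\E\sigma_t^2$, Doob's inequality bounds the partial sums of $\xi_t^2-\sigma_t^2$ uniformly by $O_p(\sqrt N)$. Thus
\[
\Gamma:=\max_{t\le T}\Big|\sum_{k\le t}(Q_k-\sigma_k^2)\Big|=O_p(N^{3/4})=o_p(N_n).
\]
With \eqref{eq:var}, this gives $\hat\sigma^2=O_p(1)$. The event $\{\Gamma\le c_1N_n/4\}$ has probability tending to one. On it,
\begin{equation}\label{eq:block}
\sum_{t\in J}Q_t\ge c_1N_J/2\quad\text{for every interval $J\subset[T]$ with $N_J\ge N_n$.}
\end{equation}
In particular, $\hat\sigma^2\ge c_1/2$. The pathwise statements below refer to this event.

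\paragraph{Step 3: The weights are bounded and the budget is spent.}
For $n<k<\tau$, we have $0<r_k\le r_{k-1}$ and $\omega_k\ge r_{k-1}/\lambda_{k-1}$. Therefore
\begin{equation}\label{eq:recip}
\frac1{r_k}-\frac1{r_{k-1}}=\frac{\omega_k^2Q_k}{Vr_kr_{k-1}}\ge\frac{Q_k}{V\lambda_{k-1}^2}.
\end{equation}
Let $n\le t<\tau$. If $\lambda_t\ge1/2$, then $r_t/\lambda_t\le2$. Otherwise, let $k_0\ge n$ be the last period with $\lambda_{k_0}\ge2\lambda_t$, which exists because $\lambda_n=1$. The steps of $\lambda$ are at most $1/N\le\lambda_t$, so $\lambda_{k_0}\le3\lambda_t$. The interval $J=\{k_0+1,\dots,t\}$ has $N_J\ge N\lambda_t\ge N_n$. Summing \eqref{eq:recip} over $J$ and using \eqref{eq:block} gives
\[
\frac1{r_t}\ge\frac{c_1N\lambda_t}{18V\lambda_t^2}=\frac{c_1}{18\hat\sigma^2\lambda_t}.
\]
It follows that $\omega_\tau\le H:=18\hat\sigma^2/c_1=O_p(1)$.

If $r_\tau\le0$, then $|r_\tau|\le25H^2/V$, because $Q_\tau\le25$. Otherwise $\tau=T$ and $0<r_T\le H\lambda_{T-1}\le H(N_n+1)/N$. Hence $r_\tau\xrightarrow{p}0$.

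\paragraph{Step 4: Asymptotic normality.}
The weights are nondecreasing. For any sequence $(x_k)$, any $t\le\tau$ and $i\in\{1,2\}$, summation by parts gives
\begin{equation}\label{eq:abel}
\Big|\sum_{n<k\le t}\omega_k^ix_k\Big|\le2H^i\max_{l\le T}\Big|\sum_{k\le l}x_k\Big|.
\end{equation}
Using \eqref{eq:cons1} and Step~2, we obtain
\[
\sum_{n<t\le\tau}\omega_t\beta_t=o_p(\sqrt V),\qquad
\frac1V\sum_{n<t\le\tau}\omega_t^2\sigma_t^2=1-r_\tau+o_p(1)\xrightarrow{p}1 .
\]
Therefore
\[
\frac{\widetilde R_T-\theta}{\se_T}=\sum_{t\le T}\frac{\omega_t\mathbf 1[n<t\le\tau]}{\sqrt V}\,\xi_t+o_p(1).
\]
The coefficients of $\xi_t$, taken to be zero when $V=0$, are $\mathcal H_{t-1}$-measurable. Their maximum is $O_p(N^{-1/2})$, so truncating them at $N^{-1/4}$ changes nothing with probability tending to one. Proposition~\ref{prp:clt}, applied to the truncated array, gives the limit $\mathcal N(0,1)$.

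\paragraph{Step 5: The standard error.}
For $\epsilon\in(0,1)$, let $t_\epsilon$ be the last period with $N_{t_\epsilon}\le\epsilon N$. If $\tau\le t_\epsilon$, then
\[
\frac{(1-r_\tau)\hat\sigma^2}{H^2}\le\frac1N\sum_{t\le t_\epsilon}Q_t\le\frac1N\sum_{t\le t_\epsilon}\sigma_t^2+\frac\Gamma N .
\]
The left side is bounded away from zero in probability. By \eqref{eq:var}, the first term on the right has mean at most $C\epsilon+o(1)$. Hence $\lim_{\epsilon\to0}\limsup_T\Prob(N_\tau\le\epsilon N)=0$. Since $\sum_{n<t\le\tau}\omega_th_t\ge N_\tau-N_n$ and $V=O_p(N)$, we get $\se_T=O_p(N^{-1/2})$.

\paragraph{Step 6: Efficiency.}
Assume the additional conditions, and write $\Psi=\Psi(\epol,\tilde\pi)>0$. The proof of Theorem~\ref{thm:eff} and the law of large numbers for bounded martingale differences give $T^{-1}\sum_{t\le T}(\phi^*_t-h\theta)^2\xrightarrow{p}h^2\Psi$. By \eqref{eq:oracle} and \eqref{eq:Q}, $T^{-1}\sum_{t\le T}Q_t$ has the same limit. The $Q_t$ are nonnegative and do not depend on $T$. It follows that $V/T\xrightarrow{p}h^2\Psi$ and $\max_{t\le T}|\sum_{k\le t}(Q_k/V-1/T)|\xrightarrow{p}0$. By \eqref{eq:abel}, uniformly over $n\le t\le\tau$,
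\[
r_t=1-\frac1T\sum_{n<k\le t}\omega_k^2+o_p(1)\le\lambda_t+o_p(1).
\]
Taking $t=\tau$ gives $T^{-1}\sum_{n<t\le\tau}\omega_t^2\xrightarrow{p}1$. The inequality gives $\omega_t\xrightarrow{p}1$ uniformly over $n<t\le\min\{\tau,(1-\epsilon)T\}$, for each $\epsilon>0$. Thus
\[
0\le\frac1T\sum_{n<t\le\tau}(\omega_t^2-\omega_t)\le\epsilon H^2+o_p(1).
\]
Since $\epsilon$ is arbitrary, $T^{-1}\sum_{n<t\le\tau}\omega_t\xrightarrow{p}1$. Hence $T\,\se_T^2\xrightarrow{p}\Psi$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
Write $N=N_T$.

\paragraph{Step 1: Sizes of the perturbations.}
Let $\mathsf e'_i=\min\{\mathsf l_i,\max(\mathsf r_i,\mathsf a_i)\}\ge\mathsf e_i/2$ and
\[
B=\min\Big\{\max\big(\mathsf r_f,\sqrt{\mathsf a_f\mathsf e'_w}\big),\ \max\big(\mathsf r_w,\sqrt{\mathsf a_w\mathsf e'_f}\big),\ \sqrt{\mathsf e'_f\mathsf e'_w}\Big\}.
\]
Then $B\ge\max\{1,\bar\Delta/3\}$. Call $i\in\{f,w\}$ \emph{restricted} if $\mathsf r_i<B$ and $\mathsf a_i<\mathsf e'_i$. Put $\bar\gamma_i=\sqrt{\mathsf a_i}$ if $i$ is restricted, and $\bar\gamma_i=\sqrt{\mathsf e'_i}$ otherwise.

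A restricted $i$ has $\mathsf e'_i\le\mathsf r_i<B$. Since $B\le\sqrt{\mathsf e'_f\mathsf e'_w}$, at most one index is restricted. In each remaining case, the definition of $B$ gives $\bar\gamma_f\bar\gamma_w\ge B$. Choose $0<\gamma_i\le\bar\gamma_i$ with $\gamma_f\gamma_w=B$, and let $\gamma=\max\{\gamma_f,\gamma_w\}\ge1$. For each $i$,
\begin{equation}\label{eq:amp}
\gamma_i^2\le\mathsf l_i\le N,\qquad\text{and either}\quad\gamma_i^2\le\mathsf a_i\quad\text{or}\quad\gamma_i\gamma\le\mathsf r_i .
\end{equation}
Indeed, if $\gamma_i^2>\mathsf a_i$, then $i$ is not restricted and $\mathsf a_i<\mathsf e'_i$. Hence $B\le\mathsf r_i$ and $\gamma_i^2\le\mathsf e'_i\le\mathsf r_i$, while $\gamma_i\gamma=\max\{\gamma_i^2,B\}$.

\paragraph{Step 2: The DGPs.}
Let $c_0=10^{-6}$, $\epsilon_i=c_0\gamma_i/\sqrt N\le c_0$, and $M=\lceil e^{\gamma^2}\rceil$. Let $X_t$ be uniform on $[0,1]$. Let $\chi_1,\dots,\chi_M$ be distinct Rademacher functions on $[0,1]$, and let $\chi_0=0$. For $0\le k\le M$, define $P_k$ by $Y_t(2)=0$, $Y_t(1)\in\{-1,1\}$, and
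\[
\pi_t(1\mid x)=2h_t\{1+\epsilon_w\chi_k(x)\},\qquad f^*(1,x)=f^{(k)}(x):=\frac{\epsilon_f\chi_k(x)}{1+\epsilon_w\chi_k(x)} .
\]
Then $h_t\le\pi_t(1\mid x)\le3h_t$, and the scaled weight of action $1$ is $w^{(k)}=1/\{2(1+\epsilon_w\chi_k)\}$. Let $P'$ be $P_0$ with $f^*(1,x)$ changed to $c_0/\sqrt N$. The target equals $0$ under $P_0$ and $c_0/\sqrt N$ under $P'$. Under $P_k$ with $k\ge1$, it equals $-\epsilon_f\epsilon_w/(1-\epsilon_w^2)\le-c_0^2B/N$. Take $\mathcal P=\{P',P_0,\dots,P_M\}$.

\paragraph{Step 3: The budgets are met.}
All pilots, learners and comparators output the true value $0$ for action $2$. For action $1$, the pilots are $f^{(0)}=0$ and $w^{(0)}=1/2$. We have $|f^{(k)}-f^{(0)}|\le2\epsilon_f$ and $|w^{(k)}-w^{(0)}|\le2\epsilon_w$. Under $P_k$, therefore, $\Pil_i\le12N\epsilon_i^2\le\gamma_i^2\le\mathsf l_i$. If $\gamma_i^2\le\mathsf a_i$, let the learner and the comparator for $i$ both equal the pilot. Then $\Reg_i=0$ and $\App_i\le\mathsf a_i$.

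Otherwise, let the learner be exponential weights over the $M+1$ candidate functions, with uniform prior and rate $\kappa=\gamma/(c_0\gamma_i)$. Let the comparator be the true function, so that $\App_i=0$. The losses of two candidates at period $t$ differ by at most $64\epsilon_ic_{t1}$. Since $\E\sum_tc_{t1}^2\le\E\sum_tc_{t1}\le2N$, we have $\sum_tc_{t1}^2\le200N$ with probability at least $0.99$. On this event, Proposition~\ref{prp:ew}, the bound $\log(M+1)\le2\gamma^2$, and \eqref{eq:amp} give
\[
\Reg_i\le\frac{2\gamma^2}{\kappa}+\frac\kappa8(64\epsilon_i)^2\,200N=102402\,c_0\gamma_i\gamma\le\mathsf r_i .
\]
Under $P'$, use the pilots as comparators. The same regret bounds hold, and the pilot and approximation errors are at most $2c_0^2\le1$.

\paragraph{Step 4: The DGPs cannot be distinguished.}
The likelihood ratio of $P_k$ to $P_0$ is $\prod_{t\le T}\{1+\chi_k(X_t)\zeta_t\}$, where
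\[
\zeta_t=I_{t1}(\epsilon_w+\epsilon_fY_t)-I_{t2}\frac{2h_t\epsilon_w}{1-2h_t}.
\]
Under $P_0$, the periods are independent and $\zeta_t$ is independent of $X_t$. Since $h_t\le1/4$, we have $\E\zeta_t^2\le4h_t(\epsilon_f^2+\epsilon_w^2)$. The functions $\chi_1,\dots,\chi_M$ are orthonormal with mean zero. Thus the chi-square divergence of $M^{-1}\sum_{k=1}^MP_k$ from $P_0$ is
\[
\frac1M\Big\{\prod_{t\le T}(1+\E\zeta_t^2)-1\Big\}\le\frac{e^{8c_0^2\gamma^2}}M\le1 .
\]
The chi-square divergence of $P'$ from $P_0$ is $\prod_{t\le T}(1+2h_tc_0^2/N)-1\le e^{2c_0^2}-1\le1$.

In both comparisons, the total variation distance is at most $1/2$, so the two error probabilities of any test sum to at least $1/2$. Apply this to the test that selects the target value nearer to $\widehat R$, in the comparison with the larger separation. Under some member of $\mathcal P$, with probability at least $1/4$,
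\[
|\widehat R-R(\epol)|\ge\frac12\max\Big\{\frac{c_0}{\sqrt N},\ \frac{c_0^2B}N\Big\}.
\]
Since $B\ge\bar\Delta/3$, the theorem follows. \qed

\end{document}
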